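# Value Learning with Weak Signals: The Exact Risk of Experiments Run in Waves

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment that spreads its units evenly over $K$ weak-signal covariate cells estimates the value of the optimal treatment policy only at a logarithmic rate. We determine how far this can be improved by reallocating the same number of units. We assume Gaussian observations with a known common variance $\sigma^2$, bounded effects, welfare weights of size $O(1/K)$, and no limit on the share of units taken from one cell. For an experiment run in a fixed number $R$ of waves, the minimax mean squared error of the rescaled value is asymptotic to $\sigma^2\ell_{R+1}\log K/(2K)$, where $\ell_{R+1}$ is the $(R+1)$-fold iterated logarithm of $K$. For a fully sequential experiment, it is asymptotic to $\sigma^2\log K/(4\sqrt{2\pi e}\,K)$. Thus every additional wave improves the rate, and no fixed number of waves matches sequential sampling. The optimal policy itself remains unlearnable under every design.

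## 1 Introduction

The value of the optimal treatment policy tells an experimenter how much personalization could gain. Koch, Chou, Bibaut and Kallus (2026) study this value when there are $K$ covariate cells, each with about $n$ units and a bounded signal-to-noise ratio. Their Theorem 2, which builds on Lepski et al. (1999) and Cai and Low (2011), gives a minimax squared error of order $(\log\log K/\log K)^2$. They regard this rate as impractical.

That result fixes a balanced allocation. We keep the effects and the total of $nK$ units, and let the experimenter choose where the units go. Experiments are often run in a few waves, with the allocation revised between them. We find the minimax risk, including its constant, for every fixed number of waves and for fully sequential sampling. With Gaussian observations of known variance $\sigma^2$, weights of size $O(1/K)$, and no cap on cell sizes, the results are as follows.

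| Design | Minimax squared error, up to a factor $1+o(1)$ |
|---|---|
| One wave | $\frac12\sigma^2\,\log K\,\log\log K\,/\,K$ |
| Two waves | $\frac12\sigma^2\,\log K\,\log\log\log K\,/\,K$ |
| $R$ waves | $\frac12\sigma^2\,\log K\;\ell_{R+1}\,/\,K$ |
| Sequential | $\frac{1}{4\sqrt{2\pi e}}\sigma^2\,\log K\,/\,K$ |

It is known that unequal allocation helps. The optimal value is a nested expectation, and the multilevel Monte Carlo estimator of Giles and Goda (2019, Theorem 2) translates into a one-wave risk of $O(\log^2K/K)$. Giles and Haji-Ali (2019) choose inner sample sizes adaptively. Wang et al. (2022) compare equal and sequential allocation for quantiles, trimmed means and maxima at the level of polynomial exponents. A recent preprint (arXiv:2612.50848) studies fully adaptive minimax costs for convex penalties.

Our contributions are the hierarchy over waves and the exact constants. We claim no priority for the order of the sequential rate alone. Iterated logarithms also govern the identification of the most biased coins in a limited number of rounds (Agarwal et al., 2017). We are not aware of an earlier hierarchy of this kind for estimating a nonsmooth average.

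## 2 Framework and Notation

### 2.1 Tasks and the Optimal Value

Following Koch et al. (2026), we call each cell a *task*. Task $k\in[K]$ has an effect $\tau_k$ and a known weight $p_k>0$, with $\sum_kp_k=1$.

**Assumption 1 (Weak Signal).** For a fixed integer $n\ge1$ and a fixed $H>0$, the effects are $\tau_k=h_k/\sqrt n$ with $|h_k|\le H$.

The best policy treats the tasks with positive effects and has value $V^*=\sum_kp_k\tau_k^+$. Our target is the rescaled value
$$\Psi=\sqrt n\,V^*=\sum_{k=1}^Kp_kh_k^+ .$$

**Assumption 2 (Diffuse Weights).** There is a constant $C_p$ with $\max_kp_k\le C_p/K$.

### 2.2 Observation Model and Designs

**Assumption 3 (Gaussian Units).** Each unit enrolled from task $k$ yields an independent $\mathcal N(\tau_k,\sigma^2)$ score, with $\sigma$ known. Any number of units may be enrolled from a task.

Enrolling $n$ units from every task recovers the homoskedastic model of Koch et al. (2026).

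**Definition 1 (Design).** An *$R$-wave design* enrolls units in $R$ successive waves. The number taken from each task in a wave may depend on earlier waves and on an independent random seed. The final counts satisfy $\sum_kn_k\le nK$ almost surely. A *sequential design*, written $R=\infty$, has no limit on the number of waves.

The minimax risk is
$$\mathcal M_K(R)=\inf_{\text{$R$-wave designs},\ \widehat\Psi}\ \ \sup_{\boldsymbol h\in[-H,H]^K}\mathbb E_{\boldsymbol h}\big[(\widehat\Psi-\Psi)^2\big].$$

We measure sample size as *time*, with $nt$ units corresponding to time $t$. The total budget is then $K$. The sum of the first $nt$ scores of a task with rescaled effect $h$, divided by $\sqrt n$, is a Brownian motion $X_t$ with drift $h$ and variance $\sigma^2t$, observed on a grid.

All limits are as $K\to\infty$ unless stated otherwise. We write $\ell_1=\log K$ and $\ell_{j+1}=\log\ell_j$. The symbol $\xi$ denotes a standard normal variable and $\phi$ its density.

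## 3 Limits of Value Learning

The hardest instances spread the effects over all orders of magnitude between roughly $K^{-1/2}$ and $H$. Each order of magnitude holds a fraction of about $1/\log K$ of the tasks. These tasks must be distinguished from the many tasks with smaller effects, and the number of waves determines the cost of doing so.

### 3.1 Finitely Many Waves Leave an Iterated Logarithm

**Theorem 1 (Lower Bound for $R$ Waves).** Under Assumptions 1–3, for every fixed integer $R\ge1$,
$$\mathcal M_K(R)\ge(1-o(1))\,\frac{\sigma^2}{2}\,\frac{\ell_{R+1}\log K}{K}.$$

Appendix B.1 contains the proof. A task is informative only if its final squared $z$-statistic is at least of order $\ell_2$. We show that one wave can economically raise this statistic to a level $x$ only if it was already about $2\log x$ or more. Working backward, the first wave must reach $2\ell_{R+1}$ without any guidance from the data.

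### 3.2 Sequential Sampling Leaves a Logarithm

**Theorem 2 (Sequential Lower Bound).** Under Assumptions 1–3,
$$\mathcal M_K(\infty)\ge(1-o(1))\,\frac{\sigma^2}{4\sqrt{2\pi e}}\,\frac{\log K}{K}.$$

Appendix B.2 contains the proof. It bounds the Fisher information gained per unit of time by an explicit supersolution of a stopping problem. The stopping boundary lies one standard error from zero, which is the source of the factor $\phi(1)=1/\sqrt{2\pi e}$. The special role of this square-root boundary for Brownian motion goes back to Breiman (1967) and Shepp (1967).

## 4 Value Learning by Screening

One estimator, combined with different screening rules, attains all of these bounds. In describing it we take $\sigma=1$ and write $Z_t=X_t/\sqrt t$.

### 4.1 Probes

**Definition 2 (Probe).** A *probe* draws a task with probabilities $p_k$ and enrolls fresh units from it up to a randomized stopping time $T$. Its *survival function* is $S(z,t)=\mathbb P(T\ge t\mid Z_t=z)$.

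We round sampling times up to integers and fill in the path with simulated Brownian bridges. A probe therefore sees a continuous path, at a cost of at most $T+1$. Given $X_t$, the earlier path is a Brownian bridge whatever the drift. Hence $S$ does not depend on $h$ and is known to the experimenter.

Fix $\eta\in(0,1/5)$ and a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[1+\eta,\infty)$. For a threshold $\lambda\ge1$, set
$$F(z)=|z|\,\chi(|z|/\lambda),\qquad f_t(h)=\frac{\mathbb E_hF(Z_t)}{\sqrt t},\qquad g(z)=\frac{zF'(z)-F(z)-F''(z)}{2}.$$
The function $f_t(h)$ approaches $|h|$ as $t$ grows. The function $g$ vanishes outside the band $\mathcal B=\{\lambda\le|z|\le(1+\eta)\lambda\}$. Define
$$\rho(y)=\left\{\mathbb E\,\frac{g(y+\xi)^2}{(y+\xi)^2}\right\}^{1/2}.$$

**Proposition 1 (Probe Estimator).** Let $1\le a<b<\infty$ and $c>0$. Suppose $S(z,t)\ge cz^2/t$ for all $z\in\mathcal B$ and $t\in(a,b]$. Then
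$$Y=\int_a^b t^{-3/2}g(Z_t)\,\frac{\mathbf 1\{T\ge t\}}{S(Z_t,t)}\,dt$$
satisfies
$$\mathbb E_hY=f_b(h)-f_a(h),\qquad \sqrt{\mathbb E_hY^2}\le c^{-1/2}\int_a^b\rho(h\sqrt t)\,\frac{dt}{t}.$$

See Appendix B.3 for the proof. Dividing increments by survival probabilities is the idea of Horvitz and Thompson (1952) and Rhee and Glynn (2015). Conditioning on the sufficient statistic $Z_t$ lets us use it with rules that drop unpromising tasks outright.

### 4.2 The Lower Bounds are Attained

**Theorem 3 (Exact Minimax Risk).** Under Assumptions 1–3, for every fixed integer $R\ge1$,
$$\mathcal M_K(R)\sim\frac{\sigma^2}{2}\,\frac{\ell_{R+1}\log K}{K},\qquad\qquad \mathcal M_K(\infty)\sim\frac{\sigma^2}{4\sqrt{2\pi e}}\,\frac{\log K}{K}.$$
The upper bounds do not require Assumption 2.

Appendix B.4 gives the designs and the proof. The upper bounds extend to known unequal variances $\sigma_k^2\le\sigma^2$, since noise can be added to the scores.

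The $R$-wave design draws heavy-tailed initial sample sizes and screens with increasing thresholds, in the spirit of Haupt et al. (2011) and Agarwal et al. (2017). The sequential design drops a task, roughly, when its estimate comes within one standard error of zero or its sign becomes clear.

### 4.3 What Reallocation Cannot Do

**Proposition 2 (Limits of Reallocation).** Suppose Assumptions 1–3 hold.

(a) For every sequential design and every learned policy $\widetilde\pi\in[0,1]^K$,
$$\sup_{\boldsymbol h\in[-H,H]^K}\mathbb E_{\boldsymbol h}\Big[\Psi-\sum_kp_kh_k\widetilde\pi_k\Big]\ge\frac14\min\Big\{H,\frac{\sigma}{2\sqrt{C_p}}\Big\}.$$

(b) Let $p_k=1/K$, and restrict designs by $n_k\le\nu n$ for an integer $\nu\ge1$ that may depend on $K$. For large $K$, the minimax risk for $\Psi$ is at least $c\,\nu^{-1}(\ell_2/\ell_1)^2$, where $c>0$ depends only on $H$ and $\sigma$.

The proof is in Appendix B.5. Part (a) carries the impossibility result of Koch et al. (2026, Theorem 1) over to all designs, with a different constant. Part (b) shows that the rates in Theorem 3 require the freedom to oversample some tasks by a factor $K^{1-o(1)}$. They are unavailable when the experiment already enrolls most of every cell.

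## 5 Conclusion

The logarithmic rate for the optimal value is a consequence of balanced sampling. When units can be reallocated freely, the same budget gives a nearly parametric rate, although the optimal policy still cannot be learned. Each wave adds one logarithm to the iterated factor in the risk, and sequential sampling replaces that factor by a constant. These statements are asymptotic. Their remainders vanish very slowly, and we make no claim that they rank designs at practical values of $K$.

---

# Supplementary Materials

Dividing all scores by $\sigma$ reduces every statement to $\sigma=1$, with $H/\sigma$ in place of $H$. We fix $\eta\in(0,1/5)$, let $K\to\infty$, and finally let $\eta\to0$. Constants $C$ and terms $o(1)$ may depend on $\eta,\chi,H,R,n$ and, in the lower bounds, on $C_p$. They are uniform in all other quantities.

## A Least Favorable Priors

Let $\varepsilon=K^{-1/2}\log^2K$ and $L=\log(H/\varepsilon)\sim\frac12\log K$. Take $q=1$ for Theorem 1 and $q=2$ for Theorem 2.

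Let $G$ be the symmetric law on $[-H,H]$ with an atom of size $\eta$ at zero and no other mass in $(-\varepsilon,\varepsilon)$, for which $W(a)=G([-a,a])$ satisfies
$$W(a)^q=\eta^q+(1-\eta^q)\frac{\log(a/\varepsilon)}{L},\qquad\varepsilon\le a\le H.$$
Define
$$\mu(dh)=\frac{\mathbf 1\{\varepsilon\le|h|\le H\}}{2h^2}\,dh-\Big(\frac1\varepsilon-\frac1H\Big)\delta_0(dh),\qquad B=\frac{qL}{1-\eta^q}.$$
The signed measure $\mu$ has total mass zero. Its density $\psi=d\mu/dG$ satisfies
$$\psi(h)=\frac{B\,W(|h|)^{q-1}}{|h|}\quad(\varepsilon\le|h|\le H),\qquad\|\psi\|_\infty\le\frac{CL}{\varepsilon}.$$
Thus, for $|\theta|\le K^{-1/2}$ and large $K$, the measure $G_\theta=G+\theta\mu$ is a probability law with
$$\frac{dG_\theta}{dG}=1+o(1),\qquad\int h^+\,dG_\theta=\int h^+\,dG+\frac{\theta L}{2}.\tag{1}$$

Let $\mathbb E_0$ denote expectation for driftless Brownian motion. When $h\sim G_\theta$, the likelihood ratio of the path up to time $t$, relative to the driftless law, is $(D+\theta A)(X_t,t)$. Here
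$$\Lambda_a(x,t)=\cosh(ax)e^{-a^2t/2},\qquad D=\eta+\int_\varepsilon^H\Lambda_a\,dW(a),\qquad A=\int_\varepsilon^H(\Lambda_a-1)\frac{da}{a^2}.$$

A *plan* for one task is a bounded stopping time $T$ with values in $n^{-1}\{0,1,2,\dots\}$. It has *$R$ waves* if $T=t_R$ for stopping times $t_1\le\dots\le t_R$, where $t_1$ is constant and $t_{j+1}$ is determined by the path up to $t_j$. The information and cost of a plan are
$$\mathcal I(T)=\mathbb E_0\Big[\frac{A^2}{D}(X_T,T)\Big],\qquad\mathcal C(T)=\mathbb E_0\big[T\,D(X_T,T)\big]=\mathbb E_0\int_0^TD(X_t,t)\,dt .$$
Both expressions for $\mathcal C(T)$ equal the mean of $T$ when $h\sim G$. Since $D\ge\eta$, we have $\mathbb E_0T\le\mathcal C(T)/\eta$.

Finally, with $z=|x|/\sqrt t$, define
$$\Gamma(z)=\int_1^\infty\cosh(yz)e^{-y^2/2}\frac{dy}{y^3},\qquad U_\lambda(x,t)=t\,\Gamma(z)\mathbf 1\{z>\lambda\},\qquad\omega(t)=W(L/\sqrt t)^{q-1}.$$
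We set $U_\lambda=0$ at $t=0$. The function $\omega$ is nonincreasing and takes values in $[\eta,1]$. As $z\to\infty$,
$$\Gamma(z)\phi(z)=\frac12\int_1^\infty\{\phi(y-z)+\phi(y+z)\}\frac{dy}{y^3}\sim\frac1{2z^3}.\tag{2}$$

## B Mathematical Proofs

### B.1 Proof of Theorem 1

Take $q=1$, so that $\omega=1$. Define thresholds backward by
$$\lambda_R^2=\begin{cases}2(1-\eta)\log L,&R=1,\\(1-\eta)\log L,&R\ge2,\end{cases}\qquad\lambda_j^2=2(1-\eta)\log\lambda_{j+1}^2\quad(j<R).$$
All of them tend to infinity. Moreover $\lambda_1^2\sim2(1-\eta)\ell_{R+1}$, and $\lambda_j^{-2\eta}=o(\lambda_1^{-2})$ for $j\ge2$.

Consider an $R$-wave plan. Because $t_{j+1}$ is known at time $t_j$, the strong Markov property and Lemma 3 give
$$\mathbb E_0U_{\lambda_{j+1}}(X_{t_{j+1}},t_{j+1})\le(1+o(1))\,\mathbb E_0U_{\lambda_j}(X_{t_j},t_j)+C\lambda_{j+1}^{-2\eta}\,\mathbb E_0T .$$
Because $t_1$ is constant, (2) gives
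$$\mathbb E_0U_{\lambda_1}(X_{t_1},t_1)=2t_1\int_{\lambda_1}^\infty\Gamma(z)\phi(z)\,dz=(1+o(1))\frac{t_1}{2\lambda_1^2}.$$
Now $t_1\le\mathcal C(T)$ and $\mathbb E_0T\le\mathcal C(T)/\eta$. Chaining the inequalities yields
$$\mathbb E_0U_{\lambda_R}(X_T,T)\le(1+o(1))\frac{\mathcal C(T)}{2\lambda_1^2}.$$
By Lemma 2, every $R$-wave plan therefore satisfies $\mathcal I(T)\le J\,\mathcal C(T)$ with
$$J=(1+o(1))\frac{B}{2\lambda_1^2}+CL^{1-\eta/2}\sim\frac{L}{4(1-\eta)^2\ell_{R+1}}.$$
Lemma 1 gives $\mathcal M_K(R)\ge(1-o(1))(1-\eta)^2L\,\ell_{R+1}/K$. Since $L\sim\frac12\log K$, letting $\eta\to0$ completes the proof. ∎

### B.2 Proof of Theorem 2

Take $q=2$ and $\kappa=1/(4\phi(1))$. Let $\gamma$ be the even function that vanishes on $[-1,1]$ and, for $z>1$, equals
$$\gamma(z)=(z^2-1)\,v(z),\qquad v(z)=2\kappa\int_1^z\frac{\phi(1)-y\phi(y)}{(y^2-1)^2\phi(y)}\,dy .$$
The function $y\phi(y)$ has its maximum at $y=1$. The numerator is therefore nonnegative and has a double zero there. Hence $\gamma\ge0$, $\gamma(1)=\gamma'(1)=0$, and $\gamma'$ is locally Lipschitz. For $z>1$,
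$$\gamma''-z\gamma'+2\gamma=\frac{\big((z^2-1)^2\phi\,v'\big)'}{(z^2-1)\phi}=2\kappa .$$
Consequently, almost everywhere,
$$\big(\partial_t+\tfrac12\partial_x^2\big)\big[t\,\gamma(x/\sqrt t)\big]=\kappa\,\mathbf 1\{|x|>\sqrt t\}\le\kappa .\tag{3}$$
By l'Hôpital's rule, $v(z)\sim2\kappa\phi(1)/(z^5\phi(z))$. Comparing with (2) shows that $\gamma(z)\sim\Gamma(z)$ as $z\to\infty$. In particular, $\mathbb E\gamma(\xi)<\infty$.

Itô's formula applies to functions with a locally Lipschitz derivative. Since $\omega$ is nonincreasing and $\gamma\ge0$, inequality (3) shows that
$$\omega(t)\,t\,\gamma(Z_t)-\kappa\int_0^t\omega(r)\,dr$$
is a local supermartingale under the driftless law on $[s,\infty)$, for each $s>0$. It is bounded below on bounded time intervals, so it is a supermartingale.

A plan is either identically zero or at least $1/n$. In the latter case, optional stopping from time $s<1/n$, followed by $s\to0$, gives
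$$\mathbb E_0\big[\omega(T)\,T\,\gamma(Z_T)\big]\le\kappa\,\mathbb E_0\int_0^T\omega(t)\,dt .\tag{4}$$

Next we compare $\omega$ with $D$. Keeping only the effects with $|h|\le1/(L\sqrt t)$ gives
$$D(x,t)\ge e^{-1/(2L^2)}\,W\big(1/(L\sqrt t)\big).$$
The derivative of $W(a)$ with respect to $\log a$ is at most $1/(B\eta)$. Thus
$$W(L/\sqrt t)-W\big(1/(L\sqrt t)\big)\le\frac{2\log L}{B\eta}=o(1).$$
Since $W\ge\eta$, it follows that $\omega(t)\le(1+o(1))D(x,t)$. The right side of (4) is therefore at most $(\kappa+o(1))\,\mathcal C(T)$.

With $\lambda^2=(1-\eta)\log L$, we have $U_\lambda(x,t)\le(1+o(1))\,t\,\gamma(x/\sqrt t)$. Lemma 2 now gives $\mathcal I(T)\le J\,\mathcal C(T)$ for every plan, with $J\sim\kappa B=2\kappa L/(1-\eta^2)$. By Lemma 1,
$$\mathcal M_K(\infty)\ge(1-o(1))\frac{(1-\eta^2)L}{8\kappa K}\sim(1-\eta^2)\,\frac{\phi(1)\log K}{4K}.$$
Let $\eta\to0$. ∎

### B.3 Proof of Proposition 1

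Since $Z_t\sim\mathcal N(h\sqrt t,1)$, differentiation and Stein's identity give
$$\partial_tf_t(h)=\frac{h\sqrt t\,\mathbb E_hF'(Z_t)-\mathbb E_hF(Z_t)}{2t^{3/2}}=t^{-3/2}\,\mathbb E_hg(Z_t).$$
Conditioning on $Z_t$ shows that the integrand of $Y$ has this mean. Its second moment is
$$t^{-3}\,\mathbb E_h\frac{g(Z_t)^2}{S(Z_t,t)}\le\frac{\rho(h\sqrt t)^2}{c\,t^2}.$$
Minkowski's integral inequality gives the bound on $\mathbb E_hY^2$, and Fubini's theorem gives the mean. ∎

### B.4 Proof of Theorem 3

By Theorems 1 and 2, only the upper bounds remain. Set
$$\underline t=\lceil(\log K)^{1/4}\rceil,\qquad\bar t=\lfloor K/\log^3K\rfloor,\qquad\lambda^2=\begin{cases}2(1+\eta)\ell_2,&R=1,\\5\ell_2,&2\le R\le\infty.\end{cases}$$
When $\lambda^2=5\ell_2$, Lemma 4 and the substitution $y=|h|\sqrt t$ give, uniformly in $h$,
$$\int_1^{\bar t}\rho(h\sqrt t)\,\mathbf 1\{|h|\sqrt t\le1\}\frac{dt}t=o(1),\qquad\int_1^{\bar t}\rho(h\sqrt t)\frac{dt}t\le1+o(1).\tag{5}$$

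**Reduction to the middle range.** Let $t^*=2^{j^*}\bar t$, where $2^{j^*}\asymp(\log K)^{5/2}$. Then
$$2\Psi=\sum_kp_k\{h_k+f_{\underline t}(h_k)\}+\Delta+\sum_kp_k\{f_{t^*}(h_k)-f_{\bar t}(h_k)\}+\sum_kp_k\{|h_k|-f_{t^*}(h_k)\},$$
where $\Delta=\sum_kp_k\{f_{\bar t}(h_k)-f_{\underline t}(h_k)\}$. We handle the three terms other than $\Delta$ in the first wave, using
$$\Big\|\frac{F(Z_t)}{\sqrt t}-|h|\Big\|_{L^2}\le\frac{1+2\lambda}{\sqrt t}.\tag{6}$$

- For the first term, average $\{Z_{\underline t}+F(Z_{\underline t})\}/\sqrt{\underline t}$ over $\lceil K/\sqrt{\log K}\rceil$ probes of length $\underline t$. The squared error is $O(\sqrt{\log K}/K)$.
- For the third term, consider each $t=2^j\bar t$ with $0\le j<j^*$. Average $F(Z_{2t})/\sqrt{2t}-F(Z_t)/\sqrt t$ over $\lceil K(\log K)^{-1/4}/t\rceil$ probes of length $2t$, and sum over $j$. By (6), the squared error is $O(j^*\lambda^2(\log K)^{1/4}/K)$.
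- Estimate the last term by zero. By (6), the squared error is $O(\lambda^2\sqrt{\log K}/K)$.

These steps cost $o(K)$ and have squared error $o(\log K/K)$.

We estimate $\Delta$ from further probes, each costing at most $\bar t$. They will be independent with total expected cost at most $(1-2\eta)K$, conditionally on a successful pilot in the sequential case. By Bernstein's inequality, their cost exceeds $(1-\eta)K$ with probability at most $\exp(-\eta^2\log^3K/3)$.

If the next wave would exceed the budget, we stop and report zero. Otherwise we clip the estimate of $\Psi$ to $[0,H]$. The budget then holds surely, and stopping early adds $o(1/K)$ to the risk. Up to lower-order terms, the risk for $\Psi$ is thus at most one quarter of the variance of our unbiased estimate of $\Delta$.

**One wave.** Draw $t_1$ with $\mathbb P(t_1\ge t)=1/t$ for $t\ge1$, independently of the data, and put $T=\min\{t_1,\bar t\}$. The expected cost is at most $2+\log K$. Let $Y$ be the estimator of Proposition 1 on $[\underline t,\bar t]$.

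For $z\in\mathcal B$ we have $S(z,t)=1/t\ge z^2/\{(1+\eta)^2\lambda^2t\}$. By Proposition 1 and Lemma 4, the part of $Y$ from times with $|h|\sqrt t>1$ has $L^2$ norm at most $(1+o(1))(1+\eta)\lambda$.

At the remaining times, $\mathbb E_hg(Z_t)^2\le C\lambda^2e^{-(\lambda-1)^2/2}$. Since $T$ is independent of the path, the Cauchy–Schwarz inequality bounds the second moment of this part of $Y$ by
$$C\lambda^2e^{-(\lambda-1)^2/2}\int_1^{\bar t}\!\!\int_1^{\bar t}\frac{ds\,dt}{\sqrt{st}\,\max\{s,t\}}\le4C\lambda^2e^{-(\lambda-1)^2/2}\log K=o(1).$$
Hence, for $R=1$ and uniformly in $h$,
$$\mathbb E_hY^2\le(2+o(1))(1+\eta)^3\ell_{R+1},\qquad\mathbb E_h[T+1]\le(1+o(1))\log K .\tag{7}$$

**Several waves.** For $2\le R<\infty$, put
$$b_R=\lambda,\qquad b_j^2=2(1+\eta)\log b_{j+1}^2\quad(j<R).$$
Then $b_1^2\sim2(1+\eta)\ell_{R+1}$. Draw $t_1$ as above and set $t_j=b_j^2t_1$ for $2\le j\le R$. Wave $j$ extends the probe to time $t_j$. After wave $j<R$, the probe continues exactly when
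$$b_j\le|Z_{t_j}|\le2\lambda .$$
In every case it stops on reaching $\bar t$.

To bound $S$, fix $z\in\mathcal B$ and $t\in[\underline t,\bar t]$, and put $y=|z|\sqrt{t_1/t}$. Since $t\ge z^2$ for large $K$,
$$\mathbb P\big((1+\eta)b_1\le y\le b_1^2\big)=\frac{z^2}t\Big\{\frac1{(1+\eta)^2b_1^2}-\frac1{b_1^4}\Big\}.$$
On this event, $|z|\sqrt{t_R/t}=\lambda y>|z|$, so $t_R>t$. For $j<R$, the number $|z|\sqrt{t_j/t}$ lies between $(1+\eta)b_j$ and $b_{R-1}^3<\lambda$, so $t_j<t$.

Given $t_1$ and $Z_t=z$, the variable $Z_{t_j}$ is normal with mean $z\sqrt{t_j/t}$ and variance at most one. All $R-1$ screens are therefore passed with probability $1-o(1)$. It follows that
$$S(z,t)\ge(1-o(1))\frac{z^2}{(1+\eta)^2b_1^2\,t}.$$
Proposition 1 and (5) give the first bound in (7).

For the cost, the density of $t_1$ is $t_1^{-2}$, so
$$\mathbb E_hT\le1+\log K+\sum_{j<R}b_{j+1}^2\int_1^{\bar t}\mathbb P_h\big(b_j\le|Z_{t_j}|\le2\lambda\mid t_1\big)\frac{dt_1}{t_1}.$$
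Values of $t_1$ with $|h|\sqrt{t_j}\le1$ contribute at most $2e^{-(b_j-1)^2/2}\log K$ to the integral. The others contribute at most
$$2\int_1^\infty\mathbb P(|y+\xi|\le2\lambda)\frac{dy}y=O(\log\lambda).$$
We have $b_{j+1}^2e^{-(b_j-1)^2/2}\le b_{j+1}^{-2\eta}e^{b_j}\to0$ and $\lambda^2\log\lambda=o(\log K)$. This gives the second bound in (7).

For every finite $R$, run $\lfloor(1-3\eta)K/\log K\rfloor$ probes in parallel and average their outputs. By (7),
$$\mathcal M_K(R)\le(1+o(1))\frac{(1+\eta)^3}{1-3\eta}\,\frac{\ell_{R+1}\log K}{2K}.$$
Letting $\eta\to0$ proves the first claim.

**Sequential sampling.** Let $m=\lceil2/\eta^2\rceil$. Choose integers $\underline t=a_0<\dots<a_m=\bar t$ with $\log(a_{i+1}/a_i)\sim(\log K)/m$. Define
$$Q_i=\sum_kp_k\mathbf 1\{|h_k|\sqrt{a_i}\le1\}\quad(0\le i\le m),\qquad Q_{m+1}=0 .$$

First run a pilot of $\lceil\log^2K\rceil$ probes of length $\bar t$, at cost $o(K)$. For $i\le m-2$, let $w_i$ be $2\eta$ plus the fraction of pilot probes with $|Z_{a_{i+2}}|\le\lambda$. Put $w_{m-1}=2\eta$.

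The ratio $a_{i+2}/a_{i+1}$ grows like a power of $K$. The mean of the pilot fraction therefore lies between $Q_{i+2}-o(1)$ and $Q_{i+1}+o(1)$. By Hoeffding's inequality, outside an event of probability $o(1/K)$,
$$Q_{i+2}+\eta\le w_i\le Q_{i+1}+3\eta\qquad(0\le i<m).\tag{8}$$
The exceptional event adds $o(1/K)$ to the risk, so we condition on a pilot satisfying (8).

On the window $[a_i,a_{i+1}]$, use the probe of Lemma 5, with constant $c_i$, and the estimator $Y_i$ of Proposition 1. Average
$$N_i=\Big\lceil\frac{(1-4\eta)K}{2\phi(1)\,c_i\,w_i\log K}\Big\rceil$$
independent copies of $Y_i$. The sum of these averages over $i$ is unbiased for $\Delta$.

By (8),
$$\sum_{i<m}\frac{Q_i}{w_i}\le m+\frac1\eta\sum_{i<m}(Q_i-Q_{i+2})\le m+\frac2\eta\le(1+\eta)m .$$
By Lemma 5, the total expected cost is then at most
$$\frac{(1-4\eta)K}{m}\sum_{i<m}\frac{Q_i+o(1)}{w_i}+m\bar t\le(1-2\eta)K .$$

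For the variance, put $v_i(h)=\int_{a_i}^{a_{i+1}}\rho(h\sqrt t)\,dt/t$. Proposition 1 bounds the variance of the estimate by
$$(1+o(1))\frac{2\phi(1)\log K}{(1-4\eta)K}\sum_kp_k\sum_{i<m}w_i\,v_i(h_k)^2 .\tag{9}$$
Let $Q^-(h)=\sum_kp_k\mathbf 1\{|h_k|<|h|\}$. If $|h|\sqrt{a_{i+1}}\le1$, then $v_i(h)=o(1)$ by (5). Otherwise $w_i\le Q^-(h)+3\eta$ by (8). Since $\sum_iv_i(h)\le1+o(1)$,
$$\sum_{i<m}w_i\,v_i(h)^2\le Q^-(h)+3\eta+o(1).$$
Finally, $\sum_kp_kQ^-(h_k)\le\frac12$, because it is the probability that one of two independent draws of $|h_k|$ strictly exceeds the other in a specified order. Substituting into (9) and dividing by four gives
$$\mathcal M_K(\infty)\le(1+o(1))\frac{1+6\eta}{1-4\eta}\,\frac{\phi(1)\log K}{4K}.$$
Let $\eta\to0$. ∎

### B.5 Proof of Proposition 2

(a) Let $s=\min\{H,1/(2\sqrt{C_p})\}$, and draw the $h_k$ independently and uniformly from $\{-s,s\}$. Write $T_k=n_k/n$. The posterior mean of $h_k$ is $M_k=s\tanh(sX_{k,T_k})$, and $\mathbb EM_k=0$.

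Under the prior, $s\tanh(sX_{k,t})$ is a martingale with volatility $s^2\operatorname{sech}^2(sX_{k,t})\le s^2$. Given the seed and the other tasks' paths, $T_k$ is a bounded stopping time for this path. Thus $\mathbb EM_k^2\le s^4\,\mathbb ET_k$.

The Bayes policy treats when $M_k>0$. Since $\sum_kp_kT_k\le C_p$, its regret is
$$\frac12\sum_kp_k\big(s-\mathbb E|M_k|\big)\ge\frac s2\Big\{1-s\Big(\sum_kp_k\mathbb ET_k\Big)^{1/2}\Big\}\ge\frac s4 .$$

(b) We use the following result of Cai and Low (2011), in the form given by Koch et al. (2026, Theorem 2). From independent $\mathcal N(h_k,1)$ observations with $|h_k|\le H$, the minimax squared error for $K^{-1}\sum_kh_k^+$ is at least $c(\ell_2/\ell_1)^2$ for large $K$.

Any capped design can be simulated from $\nu n$ units per task, for which the task means are sufficient. Restrict to $|h_k|\le H/\sqrt\nu$ and multiply effects and rescaled means by $\sqrt\nu$. This is the cited problem, with the squared error multiplied by $\nu$. ∎

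### B.6 Technical Lemmas

**Lemma 1 (From One Task to the Experiment).** Suppose Assumptions 1–3 hold and $1\le R\le\infty$. Suppose that $\mathcal I(T)\le J\,\mathcal C(T)$ for all $R$-wave plans (all plans if $R=\infty$), where $J\to\infty$ and $J=o(L^2)$. Then
$$\mathcal M_K(R)\ge(1-o(1))\frac{L^2}{4JK}.$$

*Proof.* Fix a design. Draw the $h_k$ independently from $G_\theta$, generate all task paths in advance, and put $T_k=n_k/n$. Relative to the driftless law, the likelihood of the observed data is $\prod_k(D+\theta A)(X_{k,T_k},T_k)$. Its score is $\sum_ks_k$, where
$$s_k=\frac{A}{D+\theta A}(X_{k,T_k},T_k).$$

Reveal the enrolled units one at a time. The running value of $s_k$ is the posterior mean of $\psi(h_k)/(1+\theta\psi(h_k))$, so it is a bounded martingale starting at zero. At each step only one of these martingales moves. They are therefore orthogonal, and the Fisher information is $I(\theta)=\sum_k\mathbb E_\theta s_k^2$.

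Condition on the seed and on the full paths of all tasks other than $k$. Then $T_k$ is an $R$-wave plan for path $k$. By (1), the conditional mean of $s_k^2$ is $(1+o(1))\,\mathcal I(T_k)$, and that of $T_k$ is $(1+o(1))\,\mathcal C(T_k)$. Since $\sum_kT_k\le K$, we obtain $I(\theta)\le(1+o(1))JK$.

Give $\theta$ the density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$, with $\theta_0=K^{-1/2}$. The van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies
$$\mathbb E(\widehat\theta-\theta)^2\ge\Big\{\sup_\theta I(\theta)+\frac{\pi^2}{\theta_0^2}\Big\}^{-1}.$$
Its regularity conditions hold here. For each $K$, the likelihood ratio to $\theta=0$ is a polynomial in $\theta$ with bounded coefficients, and it is bounded away from zero.

By (1), the Bayes risk for $\int h^+dG_\theta$ is thus at least $(1-o(1))L^2/(4JK)$. On the other hand,
$$\mathbb E\Big(\Psi-\int h^+dG_\theta\Big)^2\le H^2\sum_kp_k^2\le\frac{H^2C_p}K=o\Big(\frac{L^2}{JK}\Big).$$
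The triangle inequality in $L^2$ transfers the bound to $\Psi$. ∎

**Lemma 2 (Information Comes from Large Statistics).** Let $\lambda^2=(1-\eta)\log L$. Every plan satisfies
$$\mathcal I(T)\le(1+o(1))\,B\;\mathbb E_0\big[\omega(T)\,U_\lambda(X_T,T)\big]+CL^{1-\eta/2}\,\mathcal C(T).$$
If $T$ is constant, the same holds with $\lambda^2=2(1-\eta)\log L$.

*Proof.* Write $z=|x|/\sqrt t$ and $y=a\sqrt t$. Then $\Lambda_a=\cosh(yz)e^{-y^2/2}$ and $da/a^2=\sqrt t\,dy/y^2$. We have
$$|\Lambda_a-1|\le y^2\cosh z\quad(y\le1),\qquad|\Lambda_a-1|\le e^{z^2/2}\quad(y>1).$$
Therefore $|A|\le2\sqrt t\,e^{z^2/2}$ and $A^2/D\le4te^{z^2}/\eta$.

For a general plan, the event $z\le\lambda$ contributes at most $CL^{1-\eta}\,\mathbb E_0T$ to $\mathcal I(T)$. For constant $T$ and the larger threshold, it contributes at most
$$CT\int_0^\lambda e^{z^2/2}\,dz\le CT\lambda L^{1-\eta}.$$
Both bounds are at most $CL^{1-\eta/2}\,\mathcal C(T)$.

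For $z>\lambda$, write $A=A_1+A_2+A_3$. Here $A_2$ and $A_3$ are the integrals of $\Lambda_a\,da/a^2$ over those $a\in[\varepsilon,H]$ with $1<y\le L$ and $y>L$, respectively. The remainder satisfies $|A_1|\le\sqrt t(\cosh z+1)$.

Since $da/a^2=\psi(a)\,dW(a)$, the Cauchy–Schwarz inequality gives
$$A_2^2\le D\int_{1<y\le L}\Lambda_a\,\psi(a)^2\,dW(a)\le D\,B\,\omega(t)\,t\,\Gamma(z).$$
On $y>L$ we have $\psi\le B\sqrt t/L\le C\sqrt t$, so $A_3\le C\sqrt t\,D$. Hence
$$\frac{|A|}{\sqrt D}\le\sqrt{B\,\omega(t)\,t\,\Gamma(z)}+C\sqrt t\cosh z+C\sqrt{tD}.$$
By (2), $\cosh^2z\le C\,\Gamma(z)$. As $B\to\infty$, the second term is $o(1)$ times the first. Applying $(\alpha+\beta)^2\le(1+L^{-1/2})\alpha^2+(1+L^{1/2})\beta^2$ yields
$$\frac{A^2}D\le(1+o(1))\,B\,\omega(t)\,t\,\Gamma(z)+C\sqrt L\,tD .$$
Taking expectations on $z>\lambda$ finishes the proof. ∎

**Lemma 3 (The Effect of One Wave).** Let $\lambda\to\infty$ and $b^2=2(1-\eta)\log\lambda^2$. Uniformly in $0\le s\le t$,
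$$\mathbb E_0\big[U_\lambda(X_t,t)\mid X_s\big]\le(1+o(1))\,U_b(X_s,s)+C\lambda^{-2\eta}\,t .$$

*Proof.* We may assume that $t>0$ and $X_s=x\ge0$. Put $z=x/\sqrt s$, with $z=0$ if $s=0$. By the definition of $\Gamma$ and a change of measure, the left side equals
$$\frac12\int_{|h|>1/\sqrt t}e^{hx-h^2s/2}\,P(h)\,\frac{dh}{|h|^3},\qquad P(h)=\mathbb P_h\big(|X_t|>\lambda\sqrt t\mid X_s=x\big).\tag{10}$$
If $x\le\lambda\sqrt t/3$ and $|h|\sqrt t\le\lambda/3$, then $P(h)\le9/\lambda^2$ by Chebyshev's inequality. Bounding $P(h)$ by one for larger $|h|$ gives
$$\frac12\int_{|h|>1/\sqrt t}P(h)\frac{dh}{|h|^3}\le\frac{9t}{\lambda^2}\qquad\text{whenever }x\le\lambda\sqrt t/3 .\tag{11}$$

Suppose first that $z\le b$. Then (11) applies for large $\lambda$. The exponential in (10) is at most $e^{b^2/2}=\lambda^{2-2\eta}$, so (10) is at most $9\lambda^{-2\eta}t$.

Now suppose that $z>b$, and split (10) into three ranges.

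- The range $|h|\le1/x$ is empty unless $x<\sqrt t$. In that case (11) applies and the exponential is at most $e$. The contribution is at most $9et/\lambda^2$.
- On $1/x<|h|\le1/\sqrt s$, the exponential is at most $e^z$. The contribution is at most $sz^2e^z/2$. By (2), this is $o(1)\,s\,\Gamma(z)$ uniformly in $z>b$.
- On $|h|>1/\sqrt s$, the bound $P(h)\le1$ gives a contribution of at most $s\,\Gamma(z)$.

Adding the three contributions proves the claim. ∎

**Lemma 4 (The Variance Profile).** The function $\rho$ is even. As $\lambda\to\infty$,
$$\sup_{|y|\le1}\rho(y)^2\le Ce^{-(\lambda-1)^2/2},\qquad2\int_1^\infty\rho(y)\frac{dy}y\to1 .$$

*Proof.* The function $g$ is even, and hence so is $\rho$. With $v=|z|/\lambda$, direct differentiation gives
$$\frac{g(z)}{|z|}=\frac12v\chi'(v)+O(\lambda^{-2})\,\mathbf 1\{z\in\mathcal B\}.$$
This function is bounded and supported on $\mathcal B$. Thus $\rho(y)^2\le C\exp\{-\operatorname{dist}(y,\mathcal B)^2/2\}$.

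This proves the first claim and shows that $y\notin[\lambda/2,3\lambda]$ contributes $o(1)$ to the integral. For fixed $v>0$, bounded convergence gives $\rho(\lambda v)\to\frac12v\chi'(v)$. A second application shows that twice the integral tends to $\int\chi'(v)\,dv=1$. ∎

**Lemma 5 (Sequential Screening).** Let $\lambda^2=5\ell_2$, and let $1\le a<b\le K$ be integers. There are a probe with integer length $T\in[a,b]$ and a known number $c>0$ such that
$$S(z,t)\ge(1-o(1))\frac{cz^2}t\qquad(z\in\mathcal B,\ a<t\le b)$$
and, uniformly in $h$,
$$\frac{\mathbb E_hT}c\le2\phi(1)\log(b/a)\,\mathbf 1\{|h|\sqrt a\le1\}+o(\log K).$$

*Proof.* Let $\Theta_2(z)=z^2-1$ and $\Theta_4(z)=z^4-6z^2+3$ be the Hermite polynomials. Put $\delta=\lambda^{-3}$ and
$$u_0=\Theta_2-\delta(\Theta_4-6),\qquad u=u_0^+,\qquad u^*=\max_zu(z),\qquad c=a/u^* .$$
Then $u(z)\sim z^2$ uniformly on $\mathcal B$, and $u$ vanishes for $|z|>C\lambda^{3/2}$. Also $u(z)\le C(1+z^2)$, so $u^*=O(\lambda^3)$.

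For $j<t$, put $r=j/t$. Given $Z_t=z$, we have $Z_j\sim\mathcal N(\sqrt r\,z,1-r)$, and hence $\mathbb E[\Theta_i(Z_j)\mid Z_t=z]=r^{i/2}\Theta_i(z)$. Since $\Theta_4(z)+6=(z^2-3)^2$,
$$r^{-1}\,\mathbb E[u_0(Z_j)\mid Z_t=z]-u_0(z)=\delta(1-r)\{\Theta_4(z)+6/r\}\ge0 .$$
Jensen's inequality for the positive part now gives
$$\mathbb E\Big[\frac{u(Z_j)}j\,\Big|\,Z_t=z\Big]\ge\frac{u(z)}t .\tag{12}$$

We construct $T$ so that, for integers $a\le j<b$,
$$\mathbb P(T>j\mid Z_j=z)=\frac{c\,u(z)}j .\tag{13}$$
Sample to time $a$, and continue with probability $u(Z_a)/u^*$. This gives (13) for $j=a$.

If (13) holds at $j$, the Markov property and (12) give $S(z,t)\ge c\,u(z)/t$ for $j<t\le j+1$. At time $j+1<b$, we may therefore continue with probability
$$\frac{c\,u(Z_{j+1})}{(j+1)\,S(Z_{j+1},j+1)}\le1 .$$
This gives (13) at $j+1$. We always stop at $b$. The bound on $S$ follows.

By (13),
$$\frac{\mathbb E_hT}c=u^*+\sum_{j=a}^{b-1}\frac{\mathbb E\,u(h\sqrt j+\xi)}j .$$
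Terms with $|h|\sqrt j\le1/\lambda$ occur only if $|h|\sqrt a\le1$. By dominated convergence, their numerators tend uniformly to $\mathbb E(\xi^2-1)^+=2\phi(1)$.

Terms with $1/\lambda<|h|\sqrt j\le2C\lambda^{3/2}$ sum to $O(u^*\log\lambda)$. For the remaining terms, Chebyshev's inequality bounds the numerator by $4u^*/(h^2j)$, so they sum to $O(u^*)$. Since $u^*\log\lambda=o(\log K)$, the cost bound follows. ∎
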